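# Average Budget Constraints: Exact Regret and the Price of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online accept/reject decisions under an average budget constraint that must hold in every period. For finitely many arrival types with known probabilities, Ao, Chen, Simchi-Levi and Zhu proved regret $O(\ln T)$ in the non-degenerate case and $O(\ln^2T)$ in the degenerate case. We show that the optimal regret is
$$\Lambda\ln\min\{\sqrt T,\,1/|\Delta|\}+O(1),$$
where $|\Delta|$ measures the distance to degeneracy and $\Lambda$ is an explicit ratio of a reward gap to a Lundberg exponent. The error is uniform as $\Delta\to0$. An explicit buffer policy attains this value, so it is within a constant of the optimal online policy. We then remove the knowledge of the probabilities. One learning policy stays within a constant of the informed optimum on every fixed instance. In the worst case near a degenerate instance, the price of learning is exactly $\Lambda\ln\ln T+O(1)$, and the same policy attains it. Finally, we prove $O(\ln T)$ regret for known probabilities that vary arbitrarily over time while staying bounded away from zero.

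## 1. Introduction

A service provider that is paid a fixed amount per case can take an expensive case only after cheaper cases have created a surplus. A statistician who controls the posterior false discovery rate faces the same rule, since safe discoveries pay for doubtful ones. Ao et al. (2024) model such average budget constraints as an online knapsack that starts empty and is refilled by arrivals of negative cost.

Their main result (Theorem 3) concerns finitely many types with known probabilities. It shows that logarithmic safety buffers give regret $O(\ln T)$ against the hindsight optimum when the fluid relaxation is non-degenerate, and $O(\ln^2T)$ when it is degenerate. The first bound diverges as the instance approaches degeneracy.

These bounds do not separate the loss caused by the policy from the loss that every online policy must bear. The buffers also require the arrival probabilities. In this paper we compute the unavoidable loss up to an additive constant, both with and without knowledge of the probabilities.

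### 1.1. Main Contributions

1. **Exact regret.** We determine the optimal regret up to an additive constant, uniformly over non-degenerate, nearly degenerate and degenerate instances (Theorem 1). Our Counting Buffer policy (**CB**) earns within a constant of the optimal dynamic program (**DP**).

2. **Exact price of learning.** A version that does not know the probabilities (**CB-L**) has a bounded gap to DP on every fixed instance (Theorem 2). Near a degenerate instance its worst-case gap is $\Lambda\ln\ln T+O(1)$. No policy improves on this by more than a constant (Theorem 3).

3. **Time-varying arrivals.** For independent arrivals with known time-varying probabilities, we prove an $O(\ln T)$ bound with explicit constants (Theorem 4).

| Setting | Earlier upper bound | This paper |
|---|---|---|
| Regret, known and non-degenerate | $O(\ln T)$ (Ao et al. 2024) | $O(1)$ |
| Regret, known and degenerate | $O(\ln^2T)$ (Ao et al. 2024) | $\frac\Lambda2\ln T+O(1)$, optimal |
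| Regret, unknown and non-degenerate | $O(\ln T)$ (Chen et al. 2026) | $O(1)$ |
| Regret, unknown and degenerate | $\widetilde O(\sqrt T)$ (Chen et al. 2026) | $\frac\Lambda2\ln T+O(1)$, optimal |
| Local minimax gap to DP, unknown | — | $\Lambda\ln\ln T+O(1)$, optimal |
| Regret, known and time-varying | — | $O(\ln T)$, optimal order |

### 1.2. Related Work

**Allocation with an initial budget.** With finitely many types and no replenishment, bounded regret is achievable (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021). This remains true for unknown probabilities and for known time-varying ones; see Li and Zhang (2026) and the references there. In that model the price of learning is therefore bounded. Theorem 3 shows that it is unbounded under an average budget constraint.

**Allocation with replenishment.** The closest work is Ao et al. (2024). We take from it the model, the benchmark, the use of logarithmic buffers for marginal types and linear buffers for expensive types, and the link between hindsight decisions and maxima of random walks. Chen et al. (2026) treat a broader model with several resources and an unknown distribution. They prove the upper bounds in the table, and an $\Omega(\sqrt T)$ lower bound for a degenerate instance of that broader model. Our results concern one resource. A logarithmic reserve also arises in the trading model of Anunrojwong et al. (2026), where a geometric term is balanced against the survival probability of a fair walk.

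**Safety stocks and coding.** Logarithmic reserves are classical in loss systems and queueing control (Reiman 1991, Bell and Williams 2001). So is setting a stock level from an exponential tail rate (Glasserman 1997). Our way of spreading a summable risk allowance over scales follows universal coding of integers (Elias 1975).

### 1.3. Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $1/0=\infty$. Positive constants $c$ and $C$ may change from line to line. They depend only on the set of types and on the number $\eta$ in Assumption 1.

## 2. Problem Setup

In period $t\in[T]$ a task with adjusted cost $a_t$ and reward $r_t$ arrives. The adjusted cost is the actual cost minus the allowance that the task brings. The decision maker irrevocably chooses $X_t\in\{0,1\}$, possibly at random, to maximize $\mathbb E\sum_t r_tX_t$ subject to
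$$B_t:=-\sum_{s\le t}a_sX_s\ge0\qquad\text{for all }t\in[T].$$
Thus $B_0=0$. The horizon $T\ge3$ and the list of types are known.

**Assumption 1.** The pairs $(a_t,r_t)$ are i.i.d. on a finite subset of $[-1,1]\times[0,1]$. Costs of both signs occur, and types with positive cost have positive reward. The probability vector $p$ lies in $\mathcal P_\eta$, the set of probability vectors whose entries are all at least $\eta>0$.

A lower bound on the probabilities is needed for uniform logarithmic guarantees. One type of probability $T^{-1/2}$ can force regret $\Omega(\sqrt T)$ (Ao et al. 2024, Theorem 2).

### 2.1. Analysis Framework

Let $f_p^T(\pi)$ be the expected reward of a policy $\pi$. The benchmark $\mathrm{HO}_{\rm any}$ sees all arrivals in advance and obeys the same constraints. DP is the optimal online policy that knows $p$. Define
$$\mathrm{Reg}_p^T(\pi)=f_p^T(\mathrm{HO}_{\rm any})-f_p^T(\pi),\qquad \mathrm{Gap}_p^T(\pi)=f_p^T(\mathrm{DP})-f_p^T(\pi).$$

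Types with $a\le0$ form *class* 0. Accepting them never hurts, so we only consider policies that always do. Group the other types into classes $1,\dots,n$ by their ratios $r/a$, whose distinct values are $\rho_1>\dots>\rho_n>0$. Put $\rho_{n+1}=0$ and $w_k=\rho_k-\rho_{k+1}$. With $j_t$ the class of arrival $t$, let
$$\xi_t^k=a_t\mathbf 1\{j_t\le k\},\qquad S_t^k=\sum_{s\le t}\xi_s^k,\qquad M^k=\max_{0\le t\le T}S_t^k,\qquad \Delta_k=\mathbb E\xi_1^k .$$

Let $R_t^k$ be the total cost *rejected* from classes $1,\dots,k$ up to time $t$. Let $A_t^k$ be the total cost *accepted* from classes above $k$. Then
$$R_t^k=S_t^k+B_t+A_t^k.\tag{1}$$
The following lemma splits the regret into nonnegative layers.

**Lemma 1.** *Fix a sample path and a feasible decision sequence. If $S_t^k=M^k$, then $R_T^k-M^k\ge B_t\ge0$. Moreover, the hindsight optimum minus the collected reward lies between*
$$\sum_{k=1}^nw_k(R_T^k-M^k)-\sum_{k=1}^n\rho_k\qquad\text{and}\qquad\sum_{k=1}^nw_k(R_T^k-M^k).$$

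We next identify the layer that matters. Let
$$\gamma=\min\{-\Delta_0,\ \Delta_1-\Delta_0,\ \dots,\ \Delta_n-\Delta_{n-1}\}.$$
Then $\gamma\ge\gamma_0$, where $\gamma_0$ is $\eta$ times the smallest nonzero absolute cost. The *critical class* $\kappa=\kappa(p)$ is the smallest minimizer of $|\Delta_k|$ over $k\in[n]$. The instance is *degenerate* if $\Delta_\kappa=0$. With $\Delta_{n+1}=+\infty$, define
$$h_k(p)=\min\{-\Delta_{k-1},\ \Delta_{k+1}\}-\gamma/4 .$$
Since $\Delta_0\le-\gamma$ and consecutive drifts differ by at least $\gamma$, we have $h_\kappa(p)\ge\gamma/4$.

For $k\ge2$ with $\Delta_{k-1}<0$, the *Lundberg exponent* $\theta_k$ is the unique positive root of
$$\mathbb E\exp(\theta\xi_1^{k-1})=1 .$$
Put $\ell_k=1/\theta_k$ and $\ell_1=0$. The left side has positive derivative at the root, so $\theta_k$ is smooth in $p$. Hence $\theta_k$ and $\ell_k$ are bounded and Lipschitz on the compact convex set $\{p\in\mathcal P_{\eta/2}:\Delta_{k-1}\le-\gamma_0/8\}$. Finally, set
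$$N_k=\min\{\sqrt T,\ 1/|\Delta_k|\},\qquad N=N_\kappa,\qquad \Lambda=\Lambda(p)=w_\kappa\ell_\kappa .$$

## 3. Exact Regret for Discrete Distributions

### 3.1. Counting Low Periods Gives the Right Buffer

Our policy enlarges the buffer of the critical class according to how often the budget has been low. The *scale* $m_t$ of period $t$ is the largest power of two not exceeding $\min\{t,T+1-t\}$. The periods of scale $m$ form two intervals, each of length at most $m$. The policy keeps one counter for each scale.

> **Algorithm 1: Counting Buffer**
>
> **Input:** weights $q(m)\in[1/m,1]$ for the scales, and estimates $\hat p_t$ available before arrival $t$. Hats denote quantities computed from $\hat p_t$.
>
> For $t=1,\dots,T$:
>
> 1. If $t>1$ and $h_{\kappa_{t-1}}(\hat p_t)\ge t^{-1/4}$, keep $\kappa_t=\kappa_{t-1}$. Otherwise reset $\kappa_t=\kappa(\hat p_t)$.
> 2. Let $L_t$ be the number of earlier low periods of scale $m_t$, and set
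> $$\varphi_t=\frac{(\sqrt{m_t}+L_t)^2}{\sqrt{m_t}\,q(m_t)} .$$
> 3. Set the buffers
> $$\beta_k(t)=\begin{cases}0,&k<\kappa_t,\\ \min\{\hat\ell_k\ln\varphi_t,\ \hat\gamma(T-t)/16\},&k=\kappa_t,\\ (\hat\Delta_k-\hat\gamma/8)(T-t),&k>\kappa_t.\end{cases}$$
> 4. Mark period $t$ as **low** if $B_{t-1}<1+\beta_{\kappa_t}(t)$.
> 5. Accept the arrival if and only if $j_t=0$ or $B_{t-1}\ge1+\beta_{j_t}(t)$.

We always have $h_{\kappa_t}(\hat p_t)>0$ and
$$1\le 1/q(m_t)\le\varphi_t\le9m_t^3 .\tag{2}$$
So the buffers are well defined, nonnegative and nondecreasing in $k$. In particular, the policy is feasible.

When $p$ is known, **CB** is Algorithm 1 with $\hat p_t=p$ and
$$q(m)=\max\Big\{1/m,\ \min\{(m/N^2)^{1/4},\ N^2/m\}\Big\}.$$

**Theorem 1.** *For all $T\ge3$ and $p\in\mathcal P_\eta$,*
$$\Lambda\ln N-C\ \le\ \mathrm{Reg}_p^T(\mathrm{DP})\ \le\ \mathrm{Reg}_p^T(\mathrm{CB})\ \le\ \Lambda\ln N+C .$$
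*In particular, $\mathrm{Gap}_p^T(\mathrm{CB})$ is bounded uniformly in $T$ and $p$.*

The formula covers three regimes with one error constant.

- If $|\Delta_\kappa|\ge T^{-1/2}$, the optimal regret is $\Lambda\ln(1/|\Delta_\kappa|)+O(1)$. It is bounded on every fixed non-degenerate instance.
- If $|\Delta_\kappa|\le T^{-1/2}$, it is $(\Lambda/2)\ln T+O(1)$.
- If $\kappa=1$, there is no better class to protect. Then $\Lambda=0$, and the regret is bounded even under degeneracy.

As an example, the degenerate experiment of Ao et al. (2024) has unit rewards and costs $(-2,1,3,6,8)$ with probabilities $(0.5,0.1,0.1,0.1,0.2)$. Rescaling the costs does not change $\Lambda$. Here $\kappa=3$ and $w_3=1/24$, and $\theta_3\approx0.391$ solves $5e^{-2\theta}+e^\theta+e^{3\theta}=7$. The optimal regret is $(48\theta_3)^{-1}\ln T+O(1)$, with coefficient about $0.053$.

### 3.2. Learning Costs an Iterated Logarithm

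CB uses $N$ to concentrate its weights near one scale. A learner does not know this scale and must spread its weights. **CB-L** is Algorithm 1 with
$$q(m)=\max\{1/m,\ 1/\ln T,\ (m/T)^{1/4}\}.$$
Its estimate $\hat p_t$ is the empirical distribution of the first $t-1$ arrivals together with one artificial observation of each type. It uses neither $p$ nor $\eta$.

**Theorem 2.** *For all $T\ge3$ and $p\in\mathcal P_\eta$,*
$$\mathrm{Gap}_p^T(\text{CB-L})\le\Lambda\ln\min\{N^2,\ \ln T,\ (T/N^2)^{1/4}\}+C .$$

For fixed $p$ this bound does not grow with $T$. The minimum is at most $\Delta_\kappa^{-2}$ if $\Delta_\kappa\neq0$, and it equals 1 if $\Delta_\kappa=0$. Uniformly in $p$, the bound is $\Lambda\ln\ln T+C$. The next theorem shows that this is optimal, including the coefficient.

**Theorem 3.** *Let $p^0$ be a degenerate instance with positive entries and $\kappa(p^0)\ge2$. As $T\to\infty$,*
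$$\inf_\pi\ \sup_{\|p-p^0\|\le1/\ln T}\mathrm{Gap}_p^T(\pi)=\Lambda(p^0)\ln\ln T+O(1).$$
*The infimum is over online policies that may depend on $T$ and $p^0$, but not on $p$.*

### 3.3. Main Idea of Proof

By Lemma 1, budget held at the time $S^\kappa$ peaks costs at least $w_\kappa$ per unit. On the other hand, each visit to a buffer of height $b$ risks a loss of order $e^{-\theta_\kappa b}$ from the better classes. About $N$ visits matter, which suggests $b=\ell_\kappa\ln N$.

In the upper bounds, the counters make the total risk summable on every sample path. It remains to show that, near the peak, $\varphi_t$ is at most of order $N$ for CB and $N\ln T$ for CB-L.

The lower bounds must cover policies that use no buffer rule. The following inequality shows that any policy pays for the time it spends at a low budget.

**Lemma 2.** *Let $\kappa\ge2$, $\theta=\theta_\kappa$ and $R=R^{\kappa-1}$. For every online policy, every real $x$ and all integers $0\le s<u\le T$,*
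$$\sum_{t=s}^{u-1}\mathbb P(B_t\le x)\le Ce^{\theta x}\,\mathbb E\big[e^{-\theta B_u}+R_u-R_s\big].$$

For Theorem 3 we apply this lemma to order $\ln T$ instances whose peaks occur at different scales. A learner must share one risk allowance among them. This raises its buffer by $\ell_\kappa\ln\ln T$.

### 3.4. Time-Varying Arrivals

Suppose now that arrivals are independent with known, arbitrary vectors $p^{(1)},\dots,p^{(T)}\in\mathcal P_\eta$. Define
$$b=\frac{\ln(2nT^3)}{\gamma_0},\qquad d^k_{s,t}=\mathbb E[S_t^k-S_s^k]-\frac{\gamma_0(t-s)}2,\qquad \beta_k(t)=k(b+1)+\max_{t\le u\le T}d^k_{t,u}.$$

**Theorem 4.** *The acceptance rule in Step 5 of Algorithm 1, with these buffers, has expected regret at most $1+2(b+1)\sum_{k}\rho_k$.*

The drifts may change sign any number of times. By Theorem 1, the order $\ln T$ cannot be improved in general.

## 4. Conclusion

For finitely many types, we have determined the optimal regret under an average budget constraint up to an additive constant. We have done the same for the local minimax price of learning. One coefficient $\Lambda$ governs both quantities.

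The additive constants in Theorems 1–3 depend on the types and on the smallest probability, and we have not optimized them. Our policies also use the horizon. Exact formulas for unknown horizons and for dependent arrivals are left for future work.

## Appendix A. Proof of the Upper Bounds in Theorems 1 and 2

We use three standard facts. In the first two, $S$ is a random walk from zero with i.i.d. increments in $[-1,1]$ of mean $\Delta$.

- **(F1)** Doob's inequalities, applied to $S_t-\Delta t$ and to the reverse martingale $S_t/t$, give
$$\mathbb E\max_{t\le j}|S_t|\le2\sqrt j+|\Delta|j,\qquad \mathbb P\big(\exists t\ge j:|S_t-\Delta t|\ge\varepsilon t\big)\le\frac1{j\varepsilon^2}.$$
- **(F2)** Hoeffding's maximal inequality gives $\mathbb P(\max_{t\le j}|S_t-\mathbb ES_t|\ge x)\le2e^{-x^2/(2j)}$. Independence of the increments suffices here.
- **(F3)** Lundberg's inequality states that $W=\sup_{t\ge0}S_t^{k-1}$ satisfies $\mathbb P(W\ge x)\le e^{-\theta_kx}$. Hence $\mathbb E(W-y)_+\le\ell_ke^{-\theta_ky}$ for every real $y$.

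The next lemma handles the estimation error.

**Lemma 3.** *Fix a sufficiently large constant $t_0$. For CB and CB-L there are a random integer $G\ge t_0$ with $\mathbb EG\le C$ and a random class $K$ with $h_K(p)>0$ such that*
$$\kappa_t=K\quad\text{and}\quad\|\hat p_t-p\|\le t^{-1/4}/4\qquad\text{for all }t\in[G,T].$$

The time $G$ need not be a stopping time. We use it only in pathwise bounds.

### Step 1: Regular periods

Put $g=\gamma/32$, $\mu_K=2g$, and $\mu_k=\Delta_k-4g$ for $k>K$. These are the slopes in Step 3 of the algorithm, evaluated at $p$. Since $\Delta_{K+1}>8g$,
$$\mu_{k+1}\ge\max\{\mu_k,\Delta_k\}+2g\qquad(K\le k<n).\tag{3}$$
For large $t_0$, the estimated slopes are within $g/2$ of these values from time $G$ on. Also $|\hat\ell_K-\ell_K|\ln\varphi_t\le Ct^{-1/4}\ln(9t^3)\le C$ for $t\ge G$. Therefore
$$\min\{\ell_K\ln\varphi_t-C,\ g(T-t)\}\le\beta_K(t)\le\ell_K\ln\varphi_t+C\qquad(t\ge G).\tag{4}$$

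Let $Q$ be the least integer $\ge2/g$ such that
$$|S_t^k-S_s^k-\Delta_k(t-s)|\le g(T-s)/2\qquad\text{for all }k\in[n],\ \ 0\le s\le T-Q,\ \ s\le t\le T.$$
By (F2), $\mathbb P(Q>j)\le2n\sum_{i\ge j}e^{-g^2i/8}$ for integers $j\ge2/g$. So $\mathbb EQ\le C$. Call period $t$ *regular* if $G\le t\le T-Q$.

**Claim.** *Let $k\ge K$. There are no regular periods $s<t$ such that a class above $k$ is accepted at $s$ and a class in $[k]$ is rejected at $t$.*

Suppose there are, and take $s$ to be the last such acceptance before $t$. Put $d=\max\{\Delta_k,\mu_k+g/2\}>0$. By (3), $B_s\ge\beta_{k+1}(s)\ge(d+g)(T-s)$. Hence
$$B_{t-1}\ge B_s-(S^k_{t-1}-S^k_s)\ge d(T-t)+\frac g2(T-s)\ge\beta_k(t)+1 .$$
So arrival $t$ is accepted, a contradiction.

### Step 2: Layers $k\ge K$

If no class in $[k]$ is rejected in a regular period, then $R_T^k\le G+Q$. Otherwise let $\tau$ be the last regular period with such a rejection. The Claim gives $A_\tau^k\le G$, and the rejection gives $B_\tau<1+\beta_k(\tau)$. By (1),
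$$R_T^k-M^k\le G+Q+1+\beta_k(\tau)-(M^k-S^k_\tau).$$
For $k>K$ we have
$$M^k-S^k_\tau\ge S_T^k-S_\tau^k\ge(\Delta_k-g/2)(T-\tau)\ge\beta_k(\tau).$$
So the layers above $K$ contribute at most $C$ in expectation. For $k=K$, (4) gives
$$R_T^K-M^K\le G+Q+C+E_K,\qquad E_k:=\max_{t\in[T]}\big(\ell_k\ln\varphi_t-M^k+S_t^k\big)_+ .\tag{5}$$

### Step 3: The buffer near the peak

Fix a class $k$ with $h_k(p)>0$, and write $y_m=m/N_k^2$. Suppose that $D\ge1$ satisfies
$$q(m)\ge D^{-1}\min\{y_m^{1/4},\ 1/y_m\}\qquad\text{for every scale }m.\tag{6}$$
We show that
$$\mathbb E\big[E_k\mathbf 1\{K=k\}\big]\le\ell_k\ln(DN_k)+C.\tag{7}$$

*(i) The relevant scales.* Let $V$ be the largest $m_t$ over periods with $M^k-S^k_t\le\ell_k\ln(9m_t^3)$. Set $V=0$ if there is no such period. By (2), only periods with $m_t\le V$ contribute to $E_k$. We claim that
$$\mathbb P(V>xN_k^2)\le C/x\qquad(x\ge1).\tag{8}$$
This is trivial if $N_k=\sqrt T$. So let $N_k=1/|\Delta_k|$, and let $x$ exceed a large constant. Suppose that period $t$ attains $m_t=V>xN_k^2$.

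- If $\Delta_k<0$, put $j=t$ and use $-S_j^k\le M^k-S_t^k$.
- If $\Delta_k>0$, put $j=T-t$ and use $S_T^k-S^k_{T-j}\le M^k-S_t^k$.

In both cases, a walk of drift $|\Delta_k|$ is at most $\ell_k\ln(72j^3)$ at some time $j\ge m_t/2>xN_k^2/2$. For such $j$ we have $|\Delta_k|j\ge\sqrt{xj/2}\ge2\ell_k\ln(72j^3)$. By (F1), the probability is at most $8/x$. This proves (8).

*(ii) The counters.* Let $\mathcal L$ be the set of low periods of scale $m$ with $\kappa_t=k$. Membership in $\mathcal L$ is decided before the arrival, and a class-$k$ arrival in such a period is rejected. Hence
$$\gamma\,\mathbb E|\mathcal L|\le\mathbb E\sum_{t\in\mathcal L}a_t\mathbf 1\{j_t=k\},$$
where the sum consists of rejected costs.

If $K\ne k$, the sum is at most $G$. If $K=k$, the irregular periods contribute at most $G+Q$. In each of the two intervals of scale $m$, let $s$ be the first regular period. Let $\tau$ be the last regular rejection from $[k]$ in that interval, if there is one. By the Claim, (1), (2) and (4),
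$$R^k_\tau-R^k_{s-1}=S^k_\tau-S^k_{s-1}+B_\tau-B_{s-1}\le S^k_\tau-S^k_{s-1}+\ell_k\ln(9m^3)+C .$$
The increment of $S^k$ is at most its oscillation over a deterministic interval of length at most $m$. So (F1) gives $\mathbb E|\mathcal L|\le C(\sqrt m+|\Delta_k|m)$.

Let $L(m)$ count all low periods of scale $m$. On $\{K=k\}$ we have $L(m)\le G+|\mathcal L|$. Therefore
$$Y_m:=\big(1+L(m)/\sqrt m\big)\mathbf 1\{K=k\}\qquad\text{satisfies}\qquad\mathbb EY_m\le C(1+\sqrt{y_m}).$$

*(iii) Combining the two.* On $\{K=k\}$, condition (6) gives, for $m=m_t$,
$$\sqrt{\varphi_t/(DN_k)}\le Y_m\max\{y_m^{1/8},y_m^{3/4}\}.$$
Let $Z$ be the sum of the right side over scales $m\le V$. Scales are powers of two, so for $x\ge1$ the sum over $m\le xN_k^2$ has mean at most $Cx^{5/4}$. By (8) and Markov's inequality, $\mathbb P(Z>x^2)\le Cx^{-3/4}$. Hence $\mathbb E\ln\max\{Z,1\}\le C$. On $\{K=k\}$ we have
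$$E_k\le\ell_k\ln(DN_k)+2\ell_k\ln\max\{Z,1\},$$
and (7) follows.

### Step 4: Layers below $K$

Fix $k\ge2$ with $h_k(p)>0$, and work on $\{K=k\}$. For $j<k$ we have $R_T^j-M^j\le R_T^{k-1}$, so it suffices to bound $R_T^{k-1}$.

From time $G$ on, a class below $k$ is rejected only when the budget is below 1. Such a period is low. Split the low periods in $[G,T]$ into maximal runs of consecutive periods, and put
$$W_s=\max_{s\le u\le T}(S^{k-1}_u-S^{k-1}_s).$$
No class $\ge k$ is accepted during a run. Apply (1) at the last rejection from $[k-1]$ in a run that starts at $s$. This shows that the run adds at most $(W_{s-1}+1-B_{s-1})_+$ to $R^{k-1}$.

If $s=G$, this amount is at most $W_0+G+1$. If $s>G$, then period $s-1$ is not low, and (4) gives
$$B_{s-1}\ge\beta_k(s-1)\ge z_s:=\min\{\ell_k\ln\varphi_{s-1}-C,\ g(T-s)\}.$$
Let $I_s$ indicate that $s$ is low and $s-1$ is not. We obtain
$$R_T^{k-1}\mathbf 1\{K=k\}\le2G+W_0+1+\sum_{s=2}^TI_s\,(W_{s-1}+1-z_s)_+ .$$
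Both $I_s$ and $z_s$ are determined by the first $s-1$ arrivals, and $W_{s-1}$ is independent of them. By (F3),
$$\mathbb E\big[R_T^{k-1}\mathbf 1\{K=k\}\big]\le C+C\,\mathbb E\sum_{s=2}^T\frac{I_s}{\varphi_{s-1}}+C\sum_{s=2}^Te^{-\theta_kg(T-s)} .$$

The last sum is bounded. For the middle sum, first consider terms with $I_s=1$ and $m_{s-1}=m_s=m$. Then $\varphi_{s-1}=\varphi_s$, and distinct low periods of scale $m$ have distinct counter values. These terms total at most
$$q(m)\sum_{L\ge0}\frac{\sqrt m}{(\sqrt m+L)^2}\le2q(m).$$
At most two terms have $m_{s-1}=m\ne m_s$, and each is at most $q(m)$ by (2). So the middle sum is at most $4\sum_mq(m)$ on every path. For both choices of $q$, this sum over powers of two up to $T$ is bounded by an absolute constant. The layers below $K$ therefore contribute at most $C$.

### Step 5: Wrap-up

Condition (6) always holds with $D=N_k^2$, because $q(m)\ge1/m$. If $k\neq\kappa$ and $h_k(p)>0$, then $|\Delta_k|\ge|\Delta_\kappa|>\gamma/4$. For such $k$, the bound (7) is a constant.

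For $k=\kappa$, condition (6) holds with $D=1$ under CB. Under CB-L it holds with each of $D=N^2$, $D=\ln T$ and $D=(T/N^2)^{1/4}$. Lemma 1 and Steps 2–4 now bound the regret by $\Lambda\ln(DN)+C$.

This proves the upper bound in Theorem 1. Subtracting the lower bound on $\mathrm{Reg}_p^T(\mathrm{DP})$, proved next, gives Theorem 2. ∎

## Appendix B. Proof of the Lower Bounds

If $\kappa=1$, the lower bound in Theorem 1 is trivial. So let $\kappa\ge2$, and write $S=S^\kappa$ and $R=R^{\kappa-1}$. Let $t^*\in\{0,\dots,T\}$ be the first maximizer of $S$. For any policy put $H=1+\mathbb ER_T$. By (F3), $\mathbb EM^{\kappa-1}\le\ell_\kappa$. Lemma 1 therefore gives
$$\mathrm{Reg}_p^T(\pi)\ge w_\kappa\,\mathbb EB_{t^*}+w_{\kappa-1}H-C.\tag{9}$$

**Lemma 4.** *For every online policy, every $0\le t\le T$ and every real $x$,*
$$\mathbb P(t^*=t,\ B_t\le x)\le C\Big(\frac1{\sqrt{T-t+1}}+\frac1N\Big)\,\mathbb P(S_t\ge0,\ B_t\le x).$$
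*For every integer $0\le j\le N^2/2$,*
$$\mathbb P(t^*<j)+\mathbb P(t^*>T-j)\le C\sqrt j/N .$$

### B.1. Proof of the Lower Bound in Theorem 1

For $z\ge1$ put $x=\ell_\kappa(\ln(N/H)-z)$. If $x<0$, then $\mathbb P(B_{t^*}\le x)=0$. Otherwise $e^z\le N$, and $j=\lfloor e^{-z}N^2\rfloor$ satisfies $\max\{1,e^{-z}N^2/2\}\le j\le N^2/2$. By Lemma 4, and Lemma 2 with $s=0$ and $u=T$,
$$\mathbb P(B_{t^*}\le x)\le\frac{C\sqrt j}N+\frac C{\sqrt j}\sum_{t=0}^{T-1}\mathbb P(B_t\le x)\le Ce^{-z/2}+\frac{Ce^{z/2}}N\,e^{\theta_\kappa x}H\le Ce^{-z/2}.$$
Integrating over $z$ gives $\mathbb EB_{t^*}\ge\ell_\kappa\ln(N/H)-C$. By (9),
$$\mathrm{Reg}_p^T(\pi)\ge\Lambda\ln N+(w_{\kappa-1}H-\Lambda\ln H)-C .$$
The term in parentheses is bounded below over $H\ge1$. ∎

### B.2. Proof of Theorem 3

Take $\eta$ to be half the smallest entry of $p^0$, and let $T$ be large. Near $p^0$ the critical class is constant and $\Lambda$ is Lipschitz. The upper bound therefore follows from Theorem 2. For the lower bound, fix a policy $\pi$.

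*The instances.* Let $\mathcal J=\{i\in\mathbb N:T^{1/8}\le2^i\le T^{1/4}\}$, so that $c\ln T\le|\mathcal J|\le C\ln T$. Put $\psi(\varepsilon)=\ln\mathbb E_{p^0}e^{-\varepsilon\xi_1^\kappa}$. For $i\in\mathcal J$, let $p^i$ have density
$$\exp\big(-2^{-i}\xi_1^\kappa-\psi(2^{-i})\big)$$
with respect to $p^0$. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under $p^i$.

We have $\|p^i-p^0\|\le CT^{-1/8}$. Since $\psi'(0)=0$ and $\psi''(0)>0$, the drift $\Delta_\kappa(p^i)=-\psi'(2^{-i})$ is negative. Moreover, $\nu_i:=N(p^i)=1/|\Delta_\kappa(p^i)|$ lies in $[c2^i,C2^i]$.

The function $\psi$ is nondecreasing on $[0,\infty)$. So for $i\le I$, the likelihood ratio $d\mathbb P_i/d\mathbb P_I$ of the first $t$ arrivals is at most 1 on $\{S_t\ge0\}$. The policy is the same under both laws, and hence
$$\mathbb P_i(S_t\ge0,\ B_t\le x)\le\mathbb P_I(B_t\le x)\qquad(i\le I).\tag{10}$$

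*A reference instance.* Let $H_i=1+\mathbb E_iR_T$. For some integer $l\ge0$, the set
$$\mathcal I=\{i\in\mathcal J:2^l\le H_i<2^{l+1}\}$$
has size $J\ge2^{-l-1}|\mathcal J|$. Put $I=\max\mathcal I$, $H=H_I$ and $\theta=\theta_\kappa(p^I)$. For $B\ge0$,
$$e^{-\theta B}\le\frac1T+\int_0^{(\ln T)/\theta}\theta e^{-\theta x}\mathbf 1\{B\le x\}\,dx .$$
Lemma 2 then gives
$$\sum_{t=0}^{T-1}\mathbb E_Ie^{-\theta B_t}\le CH\ln T.\tag{11}$$

*The budget at the peak.* Fix $z\ge1$. For $i\in\mathcal I$ put $x_i=\theta^{-1}(\ln(\nu_iJ/H)-z)$. Indices with $x_i<0$ have $\mathbb P_i(B_{t^*}\le x_i)=0$. For the other indices $e^z\le\nu_iJ$. Define
$$s_i=\lfloor e^{-z}\nu_i^2\rfloor,\qquad U_i=\lceil e^z\nu_i^2\rceil\le CT^{3/4}\ln T\le T/4 .$$
By (11), there is an integer $u_i\in[U_i,2U_i)$ with $\mathbb E_Ie^{-\theta B_{u_i}}\le CH\nu_i^{-2}\ln T$.

Lemma 4 gives $\mathbb P_i(t^*<s_i)\le Ce^{-z/2}$. Since $S_{t^*}\ge0$, (F1) gives $\mathbb P_i(t^*\ge u_i)\le\nu_i^2/U_i\le e^{-z}$. For the remaining values of $t^*$, apply Lemma 4, then (10), then Lemma 2 under $p^I$:
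$$\begin{aligned}\mathbb P_i(B_{t^*}\le x_i)&\le Ce^{-z/2}+\frac C{\nu_i}\sum_{t=s_i}^{u_i-1}\mathbb P_I(B_t\le x_i)\\&\le Ce^{-z/2}+CJe^{-z}\Big(\frac{\ln T}{\nu_i^2}+\frac{\mathbb E_I[R_{u_i}-R_{s_i}]}H\Big).\end{aligned}$$

A period $t\in(s_i,u_i]$ satisfies $te^{-z}/4<\nu_i^2<te^z$. So each period belongs to at most $C(1+z)$ of these intervals. Also $\sum_i\nu_i^{-2}\ln T\le C$ and $\mathbb E_IR_T\le H$. Averaging over $\mathcal I$ yields
$$\frac1J\sum_{i\in\mathcal I}\mathbb P_i(B_{t^*}\le x_i)\le Ce^{-z/2}+C(1+z)e^{-z}.$$
Integrating over $z$, we find an index $i\in\mathcal I$ with $\mathbb E_iB_{t^*}\ge\theta^{-1}\ln(\nu_iJ/H)-C$.

*Wrap-up.* We have $J/H\ge c\,4^{-l}\ln T$ and $H_i\ge2^l$. By (9),
$$\mathrm{Reg}_{p^i}^T(\pi)\ge\Lambda(p^I)(\ln\nu_i+\ln\ln T)+\big(w_{\kappa-1}2^l-\Lambda(p^I)\,l\ln4\big)-C.$$
The term in large parentheses is bounded below over $l\ge0$. Theorem 1 gives $\mathrm{Reg}_{p^i}^T(\mathrm{DP})\le\Lambda(p^i)\ln\nu_i+C$. Both $\Lambda(p^i)$ and $\Lambda(p^I)$ are within $CT^{-1/8}$ of $\Lambda(p^0)$. Subtracting gives
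$$\mathrm{Gap}_{p^i}^T(\pi)\ge\Lambda(p^0)\ln\ln T-C.\qquad∎$$

## Appendix C. Proof of Theorem 4

By (F2), an increment of $S^k$ over $j$ periods differs from its mean by more than $b+\gamma_0j/2$ with probability at most $2e^{-\gamma_0b}$. In each period the means of $\xi^{k+1}$ and $\xi^k$ differ by at least $\gamma_0$. A union bound shows that, with probability at least $1-1/T$, for all $0\le s\le t\le T$,
$$S_t^k-S_s^k\ge d^k_{s,t}-b\quad(1\le k\le n),\qquad S_t^k-S_s^k\le d^{k+1}_{s,t}+b\quad(1\le k<n).\tag{12}$$
Work on this event. The buffers are nonnegative and nondecreasing in $k$.

Suppose that a class in $[k]$ is rejected at time $t$ after some acceptance of a class above $k$. Let $s<t$ be the last such acceptance. Then
$$B_s\ge\beta_{k+1}(s)\ge b+1+d^{k+1}_{s,t}+\beta_k(t).$$
Since $\xi_t^k>0$, (12) gives $B_{t-1}\ge B_s-(S^k_t-S^k_s)\ge1+\beta_k(t)$. This contradicts the rejection.

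Hence $A_\tau^k=0$ at the last rejection $\tau$ from $[k]$. By (1) and (12),
$$R_T^k\le S_\tau^k+1+k(b+1)+\max_{\tau\le u\le T}d^k_{\tau,u}\le M^k+(k+1)(b+1).$$
The same bound is trivial if there is no such rejection. By Lemma 1, the regret on this event is at most
$$(b+1)\sum_k(k+1)w_k\le2(b+1)\sum_k\rho_k .$$
The complementary event contributes at most 1 to the expectation. ∎

## Appendix D. Proof of Lemmas

### D.1. Proof of Lemma 1

The first assertion follows from (1). Summation by parts shows that the collected reward equals $\sum_tr_t-\sum_kw_kR_T^k$. Every feasible solution has $R_T^k\ge M^k$, which gives the upper bound.

Since $\sum_kkw_k=\sum_k\rho_k$, the lower bound follows once we find a feasible solution with $R_T^k\le M^k+k$ for all $k$. We use the greedy argument for supermodular functions (Edmonds 1970).

Let $\Gamma_t^k=S_t^k-S_t^{k-1}$, which is nondecreasing in $t$. For $I\subseteq[n]$ define
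$$\Phi(I)=\max_{0\le t\le T}\Big(S_t^0+\sum_{k\in I}\Gamma_t^k\Big).$$
Given maximizers for $I$ and $I'$, evaluate $I\cup I'$ at the later one and $I\cap I'$ at the earlier one. This gives
$$\Phi(I)+\Phi(I')\le\Phi(I\cup I')+\Phi(I\cap I').$$
Put $y_k=M^k-M^{k-1}\in[0,\Gamma_T^k]$. Taking $k=\max I$ and $I'=[k-1]$ gives $\Phi(I)-\Phi(I\setminus\{k\})\le y_k$. Since $\Phi(\emptyset)=0$, induction yields $\Phi(I)\le\sum_{k\in I}y_k$.

In each class $k$, reject arrivals until the rejected cost is at least $y_k$, and accept the rest. The overshoot is at most 1 per class, so $R_T^k\le M^k+k$. At time $t$, let $I=\{k:\Gamma_t^k>y_k\}$. The total accepted cost is at most
$$S_t^0+\sum_{k\in I}(\Gamma_t^k-y_k)\le\Phi(I)-\sum_{k\in I}y_k\le0 .$$
So this solution is feasible. ∎

### D.2. Proof of Lemma 2

Let $v(b)=e^{\theta(x-b)}$ and $F(b)=v(b)-\ln(1+v(b))$. Then $0\le F\le v$, the function $F$ is decreasing, and $|F'|\le Ce^{\theta x}$ on $[-1,\infty)$.

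Write $\xi=\xi_{t+1}^{\kappa-1}$. By (1), $B_{t+1}\le B_t-\xi+R_{t+1}-R_t$. Therefore
$$F(B_{t+1})\ge F(B_t-\xi)-Ce^{\theta x}(R_{t+1}-R_t).\tag{13}$$

Condition on the history through period $t$. Put $v=v(B_t)$ and $U=\frac v{1+v}(e^{\theta\xi}-1)$. By the definition of $\theta$, we have $\mathbb EU=0$. Also $0<1+U\le e^\theta$. Taylor's theorem gives
$$\mathbb EF(B_t-\xi)-F(B_t)=\mathbb E[U-\ln(1+U)]\ge\tfrac12e^{-2\theta}\,\mathbb EU^2\ge c\,\mathbf 1\{B_t\le x\}.$$
The last step uses $v\ge1$ when $B_t\le x$, together with $\mathbb E(e^{\theta\xi}-1)^2\ge c$.

Combine this with (13), take expectations, and sum over $s\le t<u$:
$$c\sum_{t=s}^{u-1}\mathbb P(B_t\le x)\le\mathbb EF(B_u)+Ce^{\theta x}\,\mathbb E[R_u-R_s].$$
Finally, $F(B_u)\le e^{\theta x}e^{-\theta B_u}$. ∎

### D.3. Proof of Lemma 3

Extend the arrivals, the estimates and Step 1 of the algorithm beyond time $T$. Let $G_0$ be the least integer $\ge t_0$ such that $\|\hat p_t-p\|\le t^{-1/4}/4$ for all $t\ge G_0$. By Hoeffding's inequality, this bound fails at time $t$ with probability at most $Ce^{-c\sqrt t}$. So $\mathbb EG_0\le C$.

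Each $h_k$ is 2-Lipschitz, so $|h_k(\hat p_t)-h_k(p)|\le t^{-1/4}/2$ for $t\ge G_0$. Put $G=81G_0$. There are two cases.

- A reset occurs at some $t\in[G_0,G]$. The chosen class $K$ has $h_K(\hat p_t)\ge\hat\gamma/4$. For large $t_0$ this implies $h_K(p)\ge\gamma/8$, and $K$ passes every later test.
- No reset occurs in $[G_0,G]$. The current class $K$ passes the test at $G_0$, so $h_K(p)\ge G_0^{-1/4}/2>0$. For $t\ge G$ this is at least $\frac32t^{-1/4}$. Again $K$ passes every later test. ∎

### D.4. Proof of Lemma 4

Let $\alpha_j=\mathbb P(\max_{t\le j}S_t\le0)$ and $\alpha_j'=\mathbb P(\min_{t\le j}S_t\ge0)$. Both are nonincreasing in $j$.

By time reversal, $\alpha_j$ is the probability that $S_j$ equals the running minimum. From such a time, the next step lowers the minimum by $\mathbb E(-\xi_1^\kappa)_+\ge\gamma$ on average. By (F1),
$$\gamma(j+1)\alpha_j\le\gamma\sum_{i=0}^j\alpha_i\le\mathbb E\max_{t\le j+1}|S_t|\le2\sqrt{j+1}+|\Delta_\kappa|(j+1).$$
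Since $\mathbb E(\xi_1^\kappa)_+\ge\gamma$, the same argument applies to $-S$. Hence
$$\alpha_j,\ \alpha_j'\le C\big((j+1)^{-1/2}+1/N\big).$$

The event $\{t^*=t\}$ requires $S_t\ge0$ and $S_u\le S_t$ for all $u\in[t,T]$. The latter condition is independent of the history through $t$ and has probability $\alpha_{T-t}$. This proves the first bound.

Time reversal also gives $\mathbb P(t^*=t)\le\alpha_t'\alpha_{T-t}$. Since $j\le N^2/2\le T/2$,
$$\mathbb P(t^*<j)+\mathbb P(t^*>T-j)\le\frac CN\sum_{i=0}^{j-1}\Big(\frac1{\sqrt{i+1}}+\frac1N\Big)\le\frac{C\sqrt j}N .\qquad∎$$
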